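# A Sharp Logarithmic Budget for Explanations of Causal Forests with Log-Smooth Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Effect modifiers can be sought by fitting a causal forest and decomposing its predictions into main effects and interactions. However, consistency in fixed dimension does not tell how many covariates such an explanation can represent. We show that a budget logarithmic in the number $L$ of leaves per tree applies, for any number of trees and any axis-aligned splitting rule. The covariates may be strongly dependent: we assume that their negative log-density has an integrable Hessian bounded above by $I/\lambda$. If the trees have standard deviation at most $\sigma$, the average slopes of the forest have $\ell_1$ norm at most $\sigma\sqrt{2\log L/\lambda}$, and the constant is optimal. For Gaussian covariates, these are the slopes of the Hoeffding main effects. The same order holds for pooled causal forests with bounded data and local treatment variance bounded below. For honest forests in randomized trials, an effect with slopes bounded away from zero along $m$ covariates forces a squared error of order at least $L^{-4/m}$, and the exponent is optimal. For Gaussian or independent covariates, we obtain the optimal budget $(\log L)^{k-1/2}$ for interactions of order $k$.

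## 1 INTRODUCTION

Causal forests (Athey et al., 2019) are often used to learn which characteristics of a patient change the benefit of a treatment. To this end, Patinier et al. (2026) introduce CausalTreeHFD, which computes the Hoeffding functional decomposition (HFD) of a forest with the algorithm of Bénard (2025). They prove consistency for the components of the conditional average treatment effect (CATE), and warn that errors of the forest carry over to its decomposition. In both of their real datasets, a few covariates dominate the explanation.

An analyst then needs to know whether the forest could have reported anything else. If twenty covariates all modified the effect, would the explanation show it? We prove that forests have a small, explicit budget to share between covariates. Adding trees or improving the splitting rule does not enlarge it, and it persists when splits on correlated proxies reveal information about many covariates at once.

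### 1.1 Related Work

The closest statistical result is due to Tan et al. (2022). They use rate-distortion theory to show that a single honest tree is inefficient on additive models. Their bounds assume independent covariates or involve the infimum of the joint density, which typically decays exponentially with the dimension. A lower bound for one tree does not transfer to a forest, because averaging reduces bias (Arlot and Genuer, 2014). Other negative results concern particular splitting mechanisms (Tan et al., 2024; Cattaneo et al., 2025; Niu, 2026).

A second line of work is in theoretical computer science. For uniform binary inputs, O'Donnell and Servedio (2007) bound the sum of the first-order Fourier coefficients of a tree by $\sqrt{\log_2 L}$. Tal (2020), Sherstov et al. (2021) and Girish et al. (2021) treat higher orders. A tree can also be viewed as a communication protocol between covariates, and Barnes et al. (2020) bound the Fisher information of such protocols for independent inputs. These arguments use the fact that the inputs remain independent within each leaf. This fails in the setting for which the generalized HFD was designed.

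### 1.2 Contributions

Our main result is an inequality for trees with log-smooth dependent covariates (Theorem 1). The Fisher information matrix of a leaf, for shifts of the covariates, is dominated by a *diagonal* matrix whose entries obey the rate-distortion bound of independent Gaussian variables. No constant depends on the dimension or on a lower bound for the density.

We deduce limits for all additive forests, including adaptive and fully grown ones (Theorem 2), and for smoothly pooled forests (Theorem 3). With bounded trees, the sample size must be exponential in the number of covariates that evenly share a fixed linear signal. Honest forests obey stronger bounds (Theorem 4), whose constant and exponent are optimal (Theorem 5). Finally, we bound interactions of every order for Gaussian or independent covariates (Theorem 6). All proofs are in the Supplementary Materials.

## 2 ALGORITHMS

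We recall the forests under study, and then define the quantities that measure their explanations.

### 2.1 Background Definitions

#### 2.1.1 Causal Inference Framework

We observe $n$ independent copies of $(\mathbf X,W,Y)$, with covariates $\mathbf X\in\mathbb R^p$, binary treatment $W$, and outcome $Y=Y(W)$. The CATE $\tau(\mathbf x)=\mathbb E[Y(1)-Y(0)\mid\mathbf X=\mathbf x]$ is square-integrable. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_{\mathbf X})$, with the training data held fixed. The Euclidean norm is $|\cdot|$, logarithms are natural, and $\varphi,\Phi$ are the standard normal density and distribution function.

**Assumption 1** (Log-smoothness). *The density of $\mathbf X$ is $f=e^{-V}$, where $V\in C^2(\mathbb R^p)$, the entries of $\nabla^2V(\mathbf X)$ are integrable, and $\nabla^2V\preceq\lambda^{-1}I$ for some $\lambda>0$.*

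This one-sided condition allows strong correlations and multiple modes. It covers the following cases.

- Gaussian vectors whose covariance has smallest eigenvalue at least $\lambda$.
- Vectors $\mathbf Z+\sqrt\lambda\,\mathbf G$, with $\mathbf Z$ arbitrary and $\mathbf G$ an independent standard Gaussian vector. Here $\lambda\nabla^2V=I-\operatorname{Cov}(\mathbf G\mid\mathbf X)$.
- Positive $C^2$ densities on $[0,1]^p$ with $|\partial_j\log f|\le K_1$ and $-\nabla^2\log f\preceq K_2I$, after applying $\Phi^{-1}$ to each covariate. One may take $1/\lambda=1+K_1+K_2$, and this transformation maps trees to trees.

#### 2.1.2 Causal Forests

A tree recursively splits $\mathbb R^p$ into boxes, one coordinate at a time, and is constant on each leaf. We denote by $\ell$ the leaf containing $\mathbf X$. Every tree has at most $L\ge2$ leaves. If each leaf contains an observation, we may take $L=n$.

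An *additive forest* and the mean standard deviation of its trees are
$$
\tau_n=\frac1B\sum_{b=1}^B\tau_{n,b},\qquad \sigma=\frac1B\sum_{b=1}^B\operatorname{sd}\big(\tau_{n,b}(\mathbf X)\big).
$$
Splits and leaf values may depend on the data in any way. This includes the forests of Breiman (2001) and the additive causal forests of Patinier et al. (2026).

A *pooled forest* has the form $\tau_n=\Gamma(B^{-1}\sum_b\mathbf U_b)$, where the $\mathbf U_b$ are vector-valued trees. The standard causal forest is obtained when $\mathbf U_b$ holds the leaf means of $(W,Y,WY,W^2)$, possibly after local centering, and
$$
\Gamma(\mathbf u)=\frac{u_3-u_1u_2}{u_4-u_1^2}.\tag{1}
$$

#### 2.1.3 Hoeffding Functional Decomposition

An HFD of $g$ (Stone, 1994; Hooker, 2007) is a family of square-integrable functions such that
$$
g=\sum_{J}g^{(J)}(\mathbf X_J),\qquad \mathbb E[g^{(J)}\mid\mathbf X_I]=0\quad\text{for }I\subsetneq J .
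$$
In an HFD *truncated at order $q$*, the terms with $|J|>q$ are replaced by a residual orthogonal to all square-integrable functions of $q$ covariates. Our statements apply to every such family, for components of order at most $q$.

### 2.2 Slopes of an Explanation

The average slopes of a square-integrable function $g$ are
$$
\beta_j(g)=\mathbb E[g(\mathbf X)\,\partial_jV(\mathbf X)].
$$
For Lipschitz $g$, this is $\mathbb E[\partial_jg(\mathbf X)]$ (Stoker, 1986), but the definition also applies to trees. For Gaussian covariates, we similarly define the average mixed derivatives
$$
\beta_J(g)=\mathbb E[gH_J],\qquad H_J=(-1)^{|J|}\,\frac{\partial_Jf}{f},\qquad \partial_J=\prod_{j\in J}\partial_j .
$$
These quantities can be read on the individual HFD components.

**Lemma 1.** *Let $\mathbf X\sim\mathcal N(0,\Sigma)$, with $\Sigma$ invertible and of unit diagonal. Then $\beta_J(g)=\beta_J(g^{(J)})$ for nonempty $J$. In particular, $\beta_j(g)=\mathbb E[X_jg^{(j)}(X_j)]$ is the least-squares slope of the main effect.*

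## 3 THEORETICAL PROPERTIES

We begin with one partition, and then turn to forests.

### 3.1 The Budget of a Tree

**Theorem 1.** *Let Assumption 1 be satisfied. For every tree with at most $L$ leaves, there exist $d_1,\dots,d_p\in[0,1)$ with*
$$
\prod_{j=1}^p(1-d_j)\ge L^{-2},\qquad\text{and hence}\qquad\sum_{j=1}^pd_j\le2\log L,\tag{2}
$$
*such that the following holds for all $\theta\in\mathbb R^p$.*

*(i) We have*
$$
\big\|\mathbb E[\theta^\top\nabla V\mid\ell]\big\|^2\le\lambda^{-1}\sum_jd_j\theta_j^2 .
$$

*(ii) If $g$ is Lipschitz and square-integrable, and $\theta_j\partial_jg\ge\theta_j^2$ almost everywhere for each $j$, then*
$$
\big\|g-\mathbb E[g\mid\ell]\big\|^2\ge\lambda\sum_j(1-d_j)\theta_j^2 .
$$

For $\mathbf X\sim\mathcal N(0,\lambda I)$ and $g=\theta^\top\mathbf X$, both inequalities are equalities, and $d_j$ is the fraction of the variance of $X_j$ explained by the tree. The theorem says that the same accounting, covariate by covariate, remains valid under dependence. Axis alignment is essential: in this example, one oblique split explains a fraction $2/\pi$ of the variance of $g$ in any dimension.

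### 3.2 The Budget of a Forest

**Theorem 2.** *Under Assumption 1, every additive forest satisfies*
$$
\sum_{j=1}^p|\beta_j(\tau_n)|\le\sigma\sqrt{\frac{2\log L}{\lambda}}.\tag{3}
$$
*Consequently, for every set $\mathcal H$ of $m$ covariates,*
$$
\|\tau_n-\tau\|\ge\sqrt\lambda\,\big|\beta(\tau_n)-\beta(\tau)\big|\ge\sqrt{\frac\lambda m}\sum_{j\in\mathcal H}|\beta_j(\tau)|-\sigma\sqrt{\frac{2\log L}{m}}.\tag{4}
$$

These bounds hold for every training sample. By (3), the $r$-th largest absolute slope is at most $\sigma\sqrt{2\log L/\lambda}/r$, whatever the true CATE. Large slopes are therefore necessarily few.

Suppose now that $\sqrt\lambda|\beta_j(\tau)|\ge c/\sqrt m$ on $\mathcal H$. By (4), an error $\|\tau_n-\tau\|\le c/2$ requires
$$
L\ge\exp\!\big(c^2m/(8\sigma^2)\big).
$$

Pooled forests are nonlinear in their trees, but they meet the same obstacle.

**Theorem 3.** *Let Assumption 1 be satisfied. Suppose that $|\mathbf U_b|\le M$, and that $\Gamma$ is $C^2$ with $|\nabla\Gamma|\le K_1$ and $\|\nabla^2\Gamma\|_{\rm op}\le K_2$. Then the pooled forest satisfies (3) and (4) with $\sigma$ replaced by $K_1M+5K_2M^2$.*

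This covers the standard causal forest when the data are bounded and the denominator in (1) is at least $\eta>0$ at every query point. A smooth cutoff of (1) then gives constants depending only on $M$ and $\eta$.

### 3.3 Honest Forests

**Specification 1.** *The forest is additive. Conditionally on the partition of a tree, its expected output in each leaf $C$ is $\omega_C\,\mathbb E[\tau(\mathbf X)\mid\mathbf X\in C]$, for some $\omega_C\in[0,1]$.*

This holds in a trial with constant propensity if each leaf outputs a difference in means, computed on a subsample independent of the partition, and outputs zero when an arm is empty. It also holds for honest regression forests, with $\tau$ the regression function. Different trees may share observations.

**Theorem 4.** *Let Assumption 1 and Specification 1 be satisfied. Let $\tau$ be Lipschitz, and suppose that for each of $m$ covariates, either $\partial_j\tau\ge\gamma$ or $\partial_j\tau\le-\gamma$ almost everywhere, with $\gamma>0$. Then*
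$$
\mathbb E\langle\tau-\tau_n,\tau\rangle\ge\lambda m\gamma^2L^{-2/m},\qquad
\mathbb E\|\tau_n-\tau\|^2\ge\frac{(\lambda m\gamma^2)^2}{\|\tau\|^2}\,L^{-4/m}.\tag{5}
$$
*If, moreover, $\mathbf X\sim\mathcal N(0,\Sigma)$ has unit variances and $\tau=a^\top\mathbf X$, then*
$$
\mathbb E\sum_j\big\|\tau_n^{(j)}-a_jX_j\big\|^2\ge\frac{(\lambda m\gamma^2)^2}{|\Sigma a|^2}\,L^{-4/m},\tag{6}
$$
$$
R^2:=1-\frac{\mathbb E\|\tau_n-\tau\|^2}{\|\tau\|^2}\le\frac{4\log L}{\lambda}\max_j\operatorname{Corr}(\tau(\mathbf X),X_j)^2.\tag{7}
$$

By (6), the main effects suffer from the curse of dimensionality although each has one argument. By (7), the whole forest explains at most $4\log L/\lambda$ times as much variance as the best single covariate.

The next result shows that these bounds are optimal.

**Theorem 5.** *Let $\mathbf X\sim\mathcal N(0,I_m)$ and $\tau=m^{-1/2}\sum_j\pm X_j$. There are forests with fixed partitions and exact leaf means with the following properties.*

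*(i) If $L\to\infty$ and $m/\log L\to\infty$, they attain (3) and (7) up to a factor $1-o(1)$.*

*(ii) If $L=N^m$ for an integer $N\ge4$, they achieve $\|\tau_n-\tau\|^2\le K(\log N)^3L^{-4/m}$, with $K$ absolute.*

*Furthermore, suppose that $m=n^{o(1)}$ and $m/\log n\to\infty$. Given $n$ regression observations of $\tau$ with bounded conditional noise variance, the best $R^2$ of an honest regression forest with at most $n$ leaves per tree is $(4+o(1))\log n/m$.*

### 3.4 Interactions

**Theorem 6.** *For each $k\ge1$, there is a constant $K_k$, depending only on $k$, such that every additive forest satisfies the following.*

*(i) If $\mathbf X$ is Gaussian with covariance $\Sigma\succeq\lambda I$, then*
$$
\sum_{|J|=k}|\beta_J(\tau_n)|\le K_k\,\sigma\,\lambda^{-k/2}(\log L)^{k-1/2}.
$$

*(ii) If the covariates are independent, with arbitrary distributions, then*
$$
\sum_{|J|=k}\big\|\tau_n^{(J)}\big\|_{L^1}\le K_k\,\sigma\,(\log L)^{k-1/2}.
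$$

*In both cases, the exponent $k-1/2$ is optimal when $p$ is unrestricted.*

Part (ii) controls components of any shape, including those with zero average slope.

## 4 EXAMPLE

We evaluate the bounds for the covariates of Experiment C of Patinier et al. (2026). These are twenty standard Gaussian variables with pairwise correlation $1/2$, so $\lambda=1/2$. With $n=10000$ and at least twenty observations per leaf, $L\le500$.

Their CATE has two modifiers. Consider instead a randomized trial with
$$
\tau(\mathbf X)=\frac{X_1+\dots+X_{10}-X_{11}-\dots-X_{20}}{\sqrt{10}} .
$$
Here $\Sigma a=a/2$ and $\lambda m\gamma^2=\|\tau\|^2=1$. Under Specification 1, the first inequality in (5) becomes
$$
\frac1{20}\sum_{j=1}^{20}\frac{\mathbb E\,\beta_j(\tau_n)}{a_j}\le1-L^{-1/10}.
$$
With $500$ leaves, the main effects display on average less than $47\%$ of their true slopes. Reaching $90\%$ takes at least $10^{10}$ leaves per tree, even without noise and with splits chosen by an oracle. A linear regression only has twenty slopes to estimate.

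## 5 CONCLUSION

With log-smooth covariates, an axis-aligned tree shares a budget of $2\log L$ between its covariates, and averaging trees does not enlarge this budget. A short list of large main effects is therefore not evidence, by itself, that a treatment has few modifiers.

**Limitations.** Our component-wise results concern the exact or truncated HFD of the fitted forest, and not the additional discretization made by CausalTreeHFD. Average slopes are identified with individual components only for Gaussian covariates. Specification 1 need not hold under confounding or after pruning with the estimation sample, although Theorems 2, 3 and 6 do not use it. Optimality is proved for independent Gaussian covariates, and not for each dependent design. Finally, the bounds leave room for oblique splits, linear models in the leaves, and boosting or rescaling, which increase $\sigma$.

# Supplementary Materials

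## A Proofs of theorems

We write $V_j=\partial_jV$, $V_{jk}=\partial_j\partial_kV$, $P(C)=\mathbb P(\mathbf X\in C)$ and $\mathbb E_C=\mathbb E[\,\cdot\mid\mathbf X\in C]$. The binary entropy is $h(q)=-q\log q-(1-q)\log(1-q)$.

### A.1 Proof of Theorem 1

The proof compares each side of each cell with an interval for a standard Gaussian variable. It uses Lemmas 2 and 3, which are proved below.

Replacing $\mathbf X$ by $\mathbf X/\sqrt\lambda$, we assume that $\lambda=1$. Taylor's inequality gives $e^{-t^\top\nabla V(\mathbf x)}f(\mathbf x)\le e^{|t|^2/2}f(\mathbf x+t)$ for all $t$. Hence $\nabla V(\mathbf X)$ has moments of all orders.

**Gaussian comparison.** Fix a cell $C=C_j\times C_{-j}$. Let $R$ be the distribution function of $X_j$ given only $\mathbf X_{-j}\in C_{-j}$, and let $\psi=\Phi^{-1}\circ R$. By Lemma 2, $\psi$ is an increasing $C^1$ bijection of $\mathbb R$ with $\psi'\le1$.

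Given $\mathbf X\in C$, the variable $Z=\psi(X_j)$ is a standard Gaussian conditioned on the interval $\psi(C_j)$, whose endpoints we call $z_0<z_1$. Denote its mean by $\bar z$ and its variance by $\nu_j(C)>0$. We set
$$
d_j=1-\mathbb E[\nu_j(\ell)].
$$

The Stein kernel of $Z$ is
$$
\kappa(z)=\frac1{\varphi(z)}\int_z^{z_1}(y-\bar z)\varphi(y)\,dy .
$$
It is smooth and nonnegative on the interval. It vanishes at finite endpoints and tends to $1$ at infinite ones, so it is bounded. It also solves $z\kappa-\kappa'=z-\bar z$. Gaussian integration by parts yields
$$
\mathbb E\kappa=\mathbb E[Z(Z\kappa-\kappa')]=\nu_j(C),\qquad
\mathbb E[\kappa^2+\kappa'^2]=\mathbb E(Z\kappa-\kappa')^2=\nu_j(C).
$$
In particular $\nu_j(C)^2\le\nu_j(C)$. Thus a standard Gaussian conditioned on any interval has variance at most one, and $d_j\in[0,1)$.

Put $s_j=\kappa\circ\psi$, a function of $x_j$ alone on $C$. Since $\psi'\le1$,
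$$
s_j\ge0,\qquad \mathbb E_Cs_j=\nu_j(C),\qquad \mathbb E_C[s_j^2+s_j'^2]\le\nu_j(C).\tag{8}
$$

**Integration by parts.** Define $\xi_j=s_jV_j-s_j'$ on $C$. Let $g$ be square-integrable and locally absolutely continuous in $x_j$ on the closure of $C_j$, with $\partial_jg$ integrable. Both $s_jgf$ and its derivative in $x_j$ are Lebesgue integrable on $C$, and $s_j$ vanishes at the finite endpoints of $C_j$. The integral of this derivative is therefore zero, that is,
$$
\mathbb E_C[\xi_jg]=\mathbb E_C[s_j\partial_jg].\tag{9}
$$
We apply (9) with $g=1$, with $g=V_k$, with $g=\xi_k$ for $k\neq j$, and with $g=s_jV_j$. This gives
$$
\mathbb E_C\xi_j=0,\qquad \mathbb E_C[\xi_jV_k]=\mathbb E_C[s_jV_{jk}],\qquad
\mathbb E_C[\xi_j\xi_k]=\mathbb E_C\big[s_js_kV_{jk}+\mathbf 1_{j=k}\,s_j'^2\big].\tag{10}
$$
For $C=\mathbb R^p$ we have $s_j=1$, so that
$$
\mathbb E\nabla V=0,\qquad \mathbb E[\nabla V\nabla V^\top]=\mathbb E\nabla^2V\preceq I.\tag{11}
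$$
From now on, $s_j$, $s_j'$ and $\xi_j$ are defined leaf by leaf.

**Part (i).** The variables $\theta^\top\nabla V$ and $\theta^\top(\nabla V-\xi)$ have the same mean on each leaf. Using Jensen's inequality, then (10) and (11), then $\nabla^2V\preceq I$, and finally (8), we get
$$
\begin{aligned}
\big\|\mathbb E[\theta^\top\nabla V\mid\ell]\big\|^2
&\le\big\|\theta^\top(\nabla V-\xi)\big\|^2\\
&=\mathbb E\Big[\sum_{j,k}\theta_j\theta_k(1-s_j)(1-s_k)V_{jk}+\sum_j\theta_j^2s_j'^2\Big]\\
&\le\sum_j\theta_j^2\,\mathbb E\big[(1-s_j)^2+s_j'^2\big]\le\sum_j\theta_j^2d_j .
\end{aligned}
$$

**Part (ii).** Let $D=\sum_j(1-d_j)\theta_j^2$. By (8) and (10), $\|\theta^\top\xi\|^2\le D$. Since $\xi$ is centered on each leaf, (8) and (9) give
$$
\big\langle g-\mathbb E[g\mid\ell],\,\theta^\top\xi\big\rangle=\sum_j\mathbb E[s_j\,\theta_j\partial_jg]\ge D .
$$
The Cauchy–Schwarz inequality proves (ii).

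**The budget (2).** For $0\le u\le v\le1$, define
$$
U(u,v)=(v-u)\log\frac1{v-u}+\frac12\int_u^v\big(1-\Phi^{-1}(t)^2\big)\,dt .
$$
With $z_0,z_1$ as above, we attach to each cell the quantity
$$
\mathcal E_j(C)=\mathbb P(\mathbf X_{-j}\in C_{-j})\;U\big(\Phi(z_0),\Phi(z_1)\big).
$$
It is zero at the root. Suppose that $C$ is split into $C'$ and $C''$, and let $q=P(C')/P(C)$.

- If the split is along $j$, then $R$ is unchanged and the integral in $U$ is additive. Hence $\mathcal E_j(C')+\mathcal E_j(C'')-\mathcal E_j(C)=P(C)h(q)$.
- If the split is along another coordinate, note that the arguments of $U$ are the values of $R$ at the endpoints of $C_j$. The function $R$ of the parent is the mixture of those of its children, with weights proportional to $\mathbb P(\mathbf X_{-j}\in C'_{-j})$ and $\mathbb P(\mathbf X_{-j}\in C''_{-j})$. Since $U$ is concave by Lemma 3, $\mathcal E_j(C')+\mathcal E_j(C'')\le\mathcal E_j(C)$.

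The split increases the entropy of the partition by exactly $P(C)h(q)$. The final entropy is at most $\log L$, so summing over splits gives
$$
\sum_{C\text{ leaf}}\sum_j\mathcal E_j(C)\le\log L.\tag{12}
$$

Let $\mu=\Phi(z_1)-\Phi(z_0)$. The differential entropy of $Z$ equals $\log\mu+\frac12\log(2\pi)+\frac12\mathbb EZ^2$, and it is at most $\frac12\log(2\pi e\,\nu_j(C))$. Therefore
$$
\mathcal E_j(C)=P(C)\Big(\log\frac1\mu+\frac{1-\mathbb EZ^2}2\Big)\ge\frac{P(C)}2\log\frac1{\nu_j(C)} .
$$
By (12) and Jensen's inequality, $\sum_j\log\frac1{1-d_j}\le2\log L$, which proves (2). ∎

The first lemma is a one-dimensional form of the contraction theorem of Caffarelli (2000).

**Lemma 2.** *Under Assumption 1 with $\lambda=1$, the map $\psi$ is an increasing $C^1$ bijection of $\mathbb R$, and $\psi'\le1$.*

*Proof.* The density $\rho$ of $R$ is proportional to $\int_{C_{-j}}e^{-V(t,\mathbf y)}d\mathbf y$. Each function $t\mapsto t^2/2-V(t,\mathbf y)$ is convex, so $\log\rho(t)+t^2/2$ is convex by Hölder's inequality. Being finite almost everywhere, it is finite and continuous everywhere. This proves the first claim.

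Fix $t$. A supporting line at $t$ provides $c>0$ and $z\in\mathbb R$ such that $\rho(y)\ge c\,\varphi(y-t+z)$ for all $y$, with equality at $y=t$. Integrating on both sides of $t$ gives $R(t)\ge c\Phi(z)$ and $1-R(t)\ge c(1-\Phi(z))$. Thus $c\le1$ and $R(t)=c\Phi(z)+(1-c)r$ for some $r\in[0,1]$.

The function $\varphi\circ\Phi^{-1}$ is concave and nonnegative. Hence $\varphi(\psi(t))\ge c\varphi(z)=\rho(t)$, which means $\psi'(t)\le1$. ∎

**Lemma 3.** *The function $U$ is concave on $\{0\le u\le v\le1\}$.*

*Proof.* By continuity, it suffices to consider interior points $u=\Phi(z_0)$, $v=\Phi(z_1)$. With $\mu=v-u$, the second derivative in the direction $(x,y)$ is
$$
\frac{z_0}{\varphi(z_0)}x^2-\frac{z_1}{\varphi(z_1)}y^2-\frac{(x-y)^2}{\mu}.
$$
It is nonpositive if $z_0\le0\le z_1$. If $0<z_0<z_1$, then
$$
\frac{\varphi(z_0)}{z_0}-\frac{\varphi(z_1)}{z_1}=\int_{z_0}^{z_1}(1+z^{-2})\varphi(z)\,dz\ge\mu .
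$$
The Cauchy–Schwarz inequality then gives
$$
x^2\le\Big(\mu+\frac{\varphi(z_1)}{z_1}\Big)\Big(\frac{(x-y)^2}\mu+\frac{z_1y^2}{\varphi(z_1)}\Big)\le\frac{\varphi(z_0)}{z_0}\Big(\frac{(x-y)^2}\mu+\frac{z_1y^2}{\varphi(z_1)}\Big),
$$
as required. The case $z_0<z_1<0$ is symmetric. ∎

### A.2 Proofs of Lemma 1 and Theorems 2 to 4

*Proof of Lemma 1.* If some $j\in J$ is not in $I$, integrating $\partial_Jf$ over $x_j$ shows that $\beta_J(g^{(I)})=0$.

Next, $H_J$ is a polynomial of degree $|J|$, and $\mathbb E[H_J\mid\mathbf X_I]$ is a polynomial of degree at most $|J|$. If $I\supsetneq J$, each of its monomials depends on a strict subset of $I$. Hierarchical orthogonality then gives $\beta_J(g^{(I)})=0$. The residual of a truncated HFD is likewise orthogonal to $H_J$.

Finally, $H_{\{j\}}=(\Sigma^{-1}\mathbf X)_j$ has conditional mean $X_j$ given $X_j$. ∎

*Proof of Theorem 2.* Let $T$ be a tree, and let $\theta$ be the vector of signs of $\beta(T)$. Since $\mathbb E\nabla V=0$, Theorem 1(i) gives
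$$
\sum_j|\beta_j(T)|=\big\langle T-\mathbb ET,\ \mathbb E[\theta^\top\nabla V\mid\ell]\big\rangle\le\operatorname{sd}(T)\sqrt{2\log L/\lambda}.\tag{13}
$$
Averaging over trees proves (3).

After rescaling, (11) gives $\theta^\top\beta(g)\le\|g\|\,|\theta|/\sqrt\lambda$ for all $g$ and $\theta$. This is the first inequality of (4). The second follows from (3) and $|v|\ge m^{-1/2}\sum_{j\in\mathcal H}|v_j|$. ∎

*Proof of Theorem 3.* We use the antithetic telescoping sum of multilevel Monte Carlo (Giles, 2015). Draw trees $\mathbf U_b$ uniformly with replacement, and write $\mathbb E^*$ for the expectation over these draws. Let $\mathbf A_k$ and $\mathbf A_k'$ be independent averages of $2^k$ draws, and set
$$
\Delta_k=\Gamma\Big(\frac{\mathbf A_k+\mathbf A_k'}2\Big)-\frac{\Gamma(\mathbf A_k)+\Gamma(\mathbf A_k')}2 .
$$
Since $|\mathbb E^*\Gamma(\mathbf A_k)-\tau_n|\le K_1M2^{-k/2}$, we have, uniformly on $\mathbb R^p$,
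$$
\tau_n=\mathbb E^*\Gamma(\mathbf A_0)+\sum_{k\ge0}\mathbb E^*\Delta_k .
$$

Taylor's formula gives $|\Delta_k|\le K_2|\mathbf A_k-\mathbf A_k'|^2/8$. At each point, $\mathbf A_k-\mathbf A_k'$ averages $2^k$ independent centered vectors of norm at most $2M$. Its fourth moment is thus at most $3(2M)^44^{-k}$, and $\mathbb E^*\|\Delta_k\|\le K_2M^22^{-k}$.

Attaching the drawn trees below one another shows that $\Delta_k$ is a tree with at most $L^{2^{k+1}}$ leaves. Also, $\Gamma(\mathbf A_0)$ is a tree with at most $L$ leaves and standard deviation at most $K_1M$. By (13),
$$
\sum_j|\beta_j(\tau_n)|\le\Big(K_1M+K_2M^2\sum_{k\ge0}2^{-k}2^{(k+1)/2}\Big)\sqrt{2\log L/\lambda}.
$$
The series is less than $5$. Inequality (4) follows as before. ∎

*Proof of Theorem 4.* Let $\Pi_b\tau$ be the conditional mean of $\tau$ given the leaf of tree $b$. Specification 1 implies
$$
\mathbb E\langle\tau_{n,b},\tau\rangle=\mathbb E\sum_CP(C)\,\omega_C(\mathbb E_C\tau)^2\le\mathbb E\|\Pi_b\tau\|^2.\tag{14}
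$$
Hence $\mathbb E\langle\tau-\tau_{n,b},\tau\rangle\ge\mathbb E\|\tau-\Pi_b\tau\|^2$.

Apply Theorem 1(ii) with $\theta_j=\pm\gamma$ on the set $\mathcal H$ of the $m$ covariates, and $\theta_j=0$ elsewhere. The arithmetic–geometric mean inequality and (2) give
$$
\|\tau-\Pi_b\tau\|^2\ge\lambda\gamma^2\sum_{j\in\mathcal H}(1-d_j)\ge\lambda m\gamma^2L^{-2/m}.
$$
Averaging over $b$ proves the first part of (5), and the Cauchy–Schwarz inequality proves the second.

In the Gaussian case, $\tau=(\Sigma a)^\top\nabla V$, so $\langle\tau-\tau_n,\tau\rangle=(\Sigma a)^\top(a-\beta(\tau_n))$. Lemma 1 gives $\|\tau_n^{(j)}-a_jX_j\|\ge|\beta_j(\tau_n)-a_j|$. Together with (5) and the Cauchy–Schwarz inequality, this proves (6).

Finally, $(\Sigma a)_j=\operatorname{Cov}(\tau,X_j)$, and Theorem 1(i) yields
$$
\|\Pi_b\tau\|^2\le\frac{2\log L}\lambda\max_j\operatorname{Cov}(\tau,X_j)^2 .
$$
Since $R^2\le2\,\mathbb E\langle\tau_n,\tau\rangle/\|\tau\|^2$, inequality (14) proves (7). ∎

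### A.3 Proof of Theorem 5

**Part (i).** We split far in the tail, following the low-rate quantizers of Marco and Neuhoff (2006). Fix $t>0$, put $q_t=1-\Phi(t)$, and fix $q\in(q_t,1/2)$. Let $k=\lfloor\log L/h(q)\rfloor$.

A tree tests $X_j>t$ successively for $k$ distinct covariates, and stops early after $\lfloor qk\rfloor$ positive answers. Its number of leaves is at most
$$
\sum_{i\le qk}\binom ki\le e^{kh(q)}\le L .
$$
By the law of large numbers, it makes $k(1-o(1))$ tests on average. Each test gives a martingale increment of $\tau$ with conditional variance $v_t/m$, where $v_t=\varphi(t)^2/(q_t(1-q_t))$. Therefore
$$
\alpha:=\big\|\mathbb E[\tau\mid\ell]\big\|^2=(1-o(1))\frac{v_t}{h(q)}\frac{\log L}m .
$$

Use $B=\lfloor m/k\rfloor\to\infty$ such trees on disjoint sets of covariates. They are independent and centered, so $\sigma^2=\langle\tau_n,\tau\rangle=\alpha$ and $\|\tau_n\|^2=\alpha/B$. It follows that
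$$
R^2=(2-1/B)\,\alpha,\qquad \sum_j|\beta_j(\tau_n)|\ge\sqrt m\,\alpha=\sigma\sqrt{m\alpha}.
$$
As $t\to\infty$, we have $v_t\sim q_tt^2$ and $h(q_t)\sim q_tt^2/2$. Thus $v_t/h(q)$ can be made arbitrarily close to $2$, and a diagonal argument proves (i).

**Part (ii).** We average shifted grids, as in Arlot and Genuer (2014). Let $r=4\sqrt{\log N}$ and $w=2r/(N-3)$. For $b=1,\dots,N$, tree $b$ cuts every coordinate at the points $-r+(i-b/N)w$, for $0\le i\le N-2$.

Let $e(x)$ be the average over $b$ of the Gaussian mean of the interval containing $x$, minus $x$. Then $\tau_n-\tau=m^{-1/2}\sum_j\pm e(X_j)$ and $\mathbb Ee(X_1)=0$, so $\|\tau_n-\tau\|^2=\mathbb Ee(X_1)^2$.

For $|x|<r$, the midpoints of the $N$ intervals containing $x$ average to $x$ up to $w/N$. On an interval with midpoint $c$, the density of $y=X_1-c$ is proportional to $e^{-cy-y^2/2}$ on $[-w/2,w/2]$. Its mean vanishes at $c=0$, and the derivative of this mean in $c$ is minus a variance. The mean is therefore at most $|c|w^2/4$ in absolute value. Thus $|e(x)|=O(r^3/N^2)$.

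For $|x|\ge r$, we have $|e(x)|\le|x|+r+w+1$, which contributes $O(r^2e^{-r^2/2})=O(N^{-7})$. This proves (ii).

**Estimated leaf means.** The upper bound on $R^2$ is (7). For the lower bound, fix $\delta\in(0,1)$ and use the partitions of part (i) with $L=\lfloor n^{1-\delta}\rfloor$.

Within any leaf, $\tau$ has variance at most one, so the response has variance at most a constant $K$. The leaf count $n_C$ satisfies $\mathbb E[\mathbf 1_{n_C>0}/n_C]\le2/(nP(C))$. The mean squared distance between an estimated tree and its exact version is then at most
$$
\frac{2KL}n+\sum_CP(C)(\mathbb E_C\tau)^2(1-P(C))^n\le\frac{2KL}n+\sqrt{\frac{3L}n},
$$
by the Cauchy–Schwarz inequality and $\mathbb E\tau^4=3$. Estimation therefore changes $R^2$ by $O(n^{-\delta/4})=o(1/m)$. Letting $\delta\to0$ concludes the proof. ∎

### A.4 Proof of Theorem 6

By the triangle inequality, it suffices to treat one tree $T$. Let $C_0\supset C_1\supset\cdots$ be the cells containing the input. Put $S_t=\log(1/P(C_t))$, and let $S$ be its final value. A union bound over the leaves gives $\mathbb P(S>\log L+y)\le e^{-y}$. Hence, for every $r\ge1$,
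$$
\mathbb ES^r=O_r\big((\log L)^r\big).\tag{15}
$$

**Part (i).** The case $k=1$ is Theorem 2, so let $k\ge2$. We adapt the martingale induction of Girish et al. (2021).

Write $\mathbf X=\mathbf Z+\sqrt\lambda\,\mathbf G$, with $\mathbf G$ standard Gaussian and independent of $\mathbf Z$. Differentiating $t\mapsto\mathbb ET(\mathbf X+t)$ at zero gives $\beta_J(T)=\lambda^{-k/2}\mathbb E[T\prod_{j\in J}G_j]$. Let
$$
Q(\mathbf x)=\sum_{|J|=k}\operatorname{sign}(\beta_J(T))\prod_{j\in J}x_j .
$$
Then
$$
\sum_{|J|=k}|\beta_J(T)|\le\lambda^{-k/2}\operatorname{sd}(T)\,\Big(\mathbb E\big[\mathbb E[Q(\mathbf G)\mid\mathbf Z,\ell]^2\big]\Big)^{1/2}.
$$
Given $\mathbf Z$, the partition is a tree in $\mathbf G$. It is therefore enough to show that $\|\mathbb E[Q\mid\ell]\|^2=O_k((\log L)^{2k-1})$ for standard Gaussian inputs.

Let $j_t$ be the coordinate split at step $t$, and let $\delta_t$ be the change in its conditional mean. A standard Gaussian conditioned on an interval is sub-Gaussian with parameter one, since all its exponential tilts have variance at most one. Jensen's inequality then gives $e^{-(S_t-S_{t-1})}e^{u\delta_t}\le e^{u^2/2}$ for all $u$, so that
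$$
\delta_t^2\le2(S_t-S_{t-1}).\tag{16}
$$

Let $A_t=\sum_{i\le t}\mathbb E[S_i-S_{i-1}\mid C_{i-1}]$, with final value $A$. Since $A_t$ is predictable,
$$
\mathbb EA^r\le r\,\mathbb E\sum_tA_t^{r-1}(A_t-A_{t-1})\le r\,\mathbb E[A^{r-1}S].
$$
By Hölder's inequality, $A$ also satisfies (15).

For a set $I$ of coordinates used by the tree, consider the martingale $M_t^I=\mathbb E[\partial_IQ\mid C_t]$. It starts at zero if $|I|<k$, and is bounded by one if $|I|=k$. The coordinates are independent within cells and $Q$ is multilinear. The increment of $M^I$ is thus $\delta_tM_{t-1}^{I\cup\{j_t\}}$ if $j_t\notin I$, and zero otherwise.

We use the following inequality of Bercu and Touati (2008). For a square-integrable martingale $M$ started at zero, let $N_t$ be the sum of its squared increments and their conditional expectations up to time $t$. Then $\exp(uM_t-u^2N_t/2)$ is a supermartingale for every real $u$. The maximal inequality gives
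$$
\mathbb P\big(\max_t|M_t|>x,\ N_\infty\le v\big)\le2e^{-x^2/(2v)}.\tag{17}
$$

Let $M^*=\max_{j,t}|M_t^{\{j\}}|$, where $j$ ranges over the coordinates used by the tree. Suppose that $S+A\le y$ and $M^*>(2y)^{k-1}$. Choose a largest set $I$ of size at most $k$ with $\max_t|M_t^I|>(2y)^{k-|I|}$. Then $1\le|I|<k$. By maximality and (16), the process $N$ associated with $M^I$ satisfies
$$
N_\infty\le2y\,(2y)^{2(k-|I|-1)} .
$$
The tree uses fewer than $L$ coordinates, so there are at most $L^{k-1}$ possible sets $I$. By (17),
$$
\mathbb P\big(M^*>(2y)^{k-1}\big)\le\mathbb P(S+A>y)+2L^{k-1}e^{-y}.
$$
Integrating over $y\ge k\log L$ and using (15), we obtain $\mathbb E(M^*)^4=O_k((\log L)^{4k-4})$. Orthogonality of martingale increments and (16) finally give
$$
\big\|\mathbb E[Q\mid\ell]\big\|^2\le2\,\mathbb E[S(M^*)^2]=O_k\big((\log L)^{2k-1}\big).
$$

**Part (ii).** Under independence, $g\mapsto g^{(J)}$ is an orthogonal projection. Let $\epsilon_J=\operatorname{sign}(T^{(J)})$ and $\Psi=\sum_{|J|=k}\epsilon_J^{(J)}$. Then
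$$
\sum_{|J|=k}\|T^{(J)}\|_{L^1}=\langle T,\Psi\rangle\le\operatorname{sd}(T)\,\big\|\mathbb E[\Psi\mid\ell]\big\|.
$$
Let $P_j$ be the law of $X_j$. For a cell $C$ of positive probability, with sides $C^{(j)}$,
$$
\mathbb E_C\Psi=\sum_{|J|=k}\int\epsilon_J\;d\bigotimes_{j\in J}\big(P_j(\cdot\mid C^{(j)})-P_j\big).
$$
The factor of index $j$ has total variation norm $2(1-P_j(C^{(j)}))$. These norms sum over $j$ to at most $2\log(1/P(C))$.

Passing to a child of conditional probability $q$ changes one factor, by a measure of norm $2(1-q)$. The increment of $\mathbb E_{C_t}\Psi$ is therefore at most $2(1-q)(2S)^{k-1}$ in absolute value. Since $(1-q)^2\le\log(1/q)=S_t-S_{t-1}$, we get
$$
\big\|\mathbb E[\Psi\mid\ell]\big\|^2\le4^k\,\mathbb ES^{2k-1},
$$
and (15) proves (ii).

**Optimality.** We use the classical address construction, with independent standard Gaussian covariates. A tree reads the signs of $D\ge k$ address covariates, which select one of $2^D$ disjoint blocks of $D$ further covariates. It outputs the sum of the signs in this block, divided by $\sqrt D$. Thus $L=4^D$ and $\sigma=1$.

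If $J$ consists of one block covariate and $k-1$ address covariates, then
$$
T^{(J)}=\pm2^{-D}D^{-1/2}\prod_{j\in J}\operatorname{sign}(X_j).
$$
There are $D2^D\binom D{k-1}$ such sets. They contribute $\sqrt D\binom D{k-1}$ to the sum in (ii), and $(2/\pi)^{k/2}$ times this amount to the sum in (i). Both are of order $(\log L)^{k-1/2}$. ∎
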